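# Understanding Myopic Exploration without Coverage: Random Goal Sets Suffice for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Epsilon-greedy exploration can need exponentially many episodes on a single reinforcement learning (RL) task. One remedy is to train on additional tasks and let their policies carry the agent to unfamiliar states. In linear Markov decision processes (MDPs), a fixed set of tasks has been known to do this efficiently only under a feature coverage assumption. We remove that assumption. Each of our tasks asks the agent to reach a random subset of the states. The tasks are drawn in advance, without reference to the features, the dynamics or the data. In every linear MDP, clipped fitted Q-iteration with epsilon-greedy rollouts on these tasks finds an $\varepsilon$-optimal policy for a target reward within $\widetilde O(\mathrm{poly}(d,H,A)/\varepsilon^3)$ episodes. The complexity stays polynomial when the tasks exchange only policies. In contrast, the basic algorithm needs $e^{\Omega(d)}$ episodes if its tasks are linear rewards with parameters fixed in advance.

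## 1. Introduction

Provably efficient RL algorithms usually measure their own uncertainty and act on it, through a bonus, a perturbed value function or an experimental design. Many practical agents only fit a value function and occasionally take a random action. Such *myopic* exploration takes exponential time in the worst case (see Dann et al., 2022).

Additional tasks can change this picture. Li et al. (2023) showed that a hard task can be learned without bonuses by placing it in a curriculum and *rolling in* with the policy of a neighboring task. They assume that a suitable curriculum is given. Xu et al. (2024) asked when a fixed task set makes epsilon-greedy exploration efficient. In tabular MDPs, goal-reaching tasks for the individual states suffice. In linear MDPs, where the states are too many to list, their guarantee needs a feature coverage assumption that bonus-based methods do not need. This leaves the following question open:

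> *Can polynomially many tasks, fixed before any interaction, make myopic exploration efficient in an arbitrary linear MDP?*

We show that they can. Like Li et al. (2023), we let an auxiliary task supply the roll-in distribution. Each task pays a reward for reaching a random set of states, and the densities of these sets range over many scales. We prove that until exploration is complete, an inverse-polynomial fraction of these tasks lead the agent to poorly covered features. The fixed family thus contains a useful next task at every stage of learning.

For intuition, consider two regions in which no state is ever seen twice. The agent has visited the first a million times and the second ten times. Draw a goal set of density $1/100$. The true success probability is about $1/100$ in both regions, and so is the estimate in the first. With probability about $1/10$, however, one of the ten samples from the second region is a goal. The estimate there is then $1/10$, and the greedy policy heads for the rarely visited region.

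We make three contributions. First, we prove polynomial sample complexity in every linear MDP, with no coverage assumption and no dependence on the number of states. Second, we extend the result to the protocol of Xu et al. (2024), in which each task learns only from its own episodes. Third, we prove an exponential lower bound for linear auxiliary rewards with fixed parameters.

## 2. Related Work

**Myopic exploration and policy sharing.** Dann et al. (2022) bound the complexity of epsilon-greedy exploration through a *myopic exploration gap*. Xu et al. (2024), the closest work to ours, extend this quantity to task sets (Section 3.2). We do not bound the gap. The true values of our tasks may be almost independent of the policy, so we analyze the estimated values directly.

**Curricula and roll-in.** Li et al. (2023) control a density mismatch ratio by starting from states visited by the previous task's policy. We share with them the use of auxiliary roll-in policies in place of bonuses. Feature leverage plays the role of their mismatch ratio, and we prove that a suitable next task exists.

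**Exploration in linear MDPs.** Bonuses give polynomial complexity without coverage (Jin et al., 2020), including in the reward-free setting (Wagenmaker et al., 2022), with much smaller exponents than ours. Other methods construct exploration rewards adaptively (Mhammedi et al., 2023; Golowich et al., 2024; Fan, 2026). In all of them, the exploration objective depends on the collected data. To our knowledge, ours is the first coverage-free guarantee for greedy learning on reward functions fixed in advance.

**Randomized value functions.** Our mechanism is closest to randomized least-squares value iteration. Zanette et al. (2020) shape the noise by the inverse feature covariance and use optimistic default values. Ishfaq et al. (2021) perturb each sample and the regularizer, then maximize over an ensemble. A reward function cannot supply independent noise for each sample, since it repeats its value whenever a state is revisited. Handling such repeated states is our main difficulty.

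**Random tasks.** Random rewards have been used empirically for exploration (Mahankali et al., 2024), and random sets of states for representation learning (Farebrother et al., 2023). Sampling at geometric densities to isolate one element is due to Valiant and Vazirani (1986). Truncating a comparator policy at poorly covered states is also an established device (Zanette et al., 2020; Mhammedi et al., 2023).

## 3. Preliminaries

We consider an episodic MDP with a countable state space, $A$ actions, horizon $H\ge2$, initial distribution $\rho$ and unknown transitions $P_j$. A state at step $j$ is written $s_j$, and $(P_jf)(s,a)=\sum_xP_j(x|s,a)f(x)$. We write $\mathrm{clip}$ for projection onto $[0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Assumptions

**Assumption 3.1 (Linear MDP).** There are known features $\phi_j(s,a)\in\mathbb R^d$ and unknown vectors $\mu_j(x)\in\mathbb R^d$ such that
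$$P_j(x|s,a)=\langle\phi_j(s,a),\mu_j(x)\rangle,\qquad \|\phi_j(s,a)\|_2\le1,$$
and $\sum_x|\langle v,\mu_j(x)\rangle|\le\sqrt d\,\|v\|_2$ for all $v$.

The last condition is the usual normalization. It says that $\mu_j(f):=\sum_xf(x)\mu_j(x)$ has norm at most $\sqrt d$ whenever $|f|\le1$.

**Assumption 3.2 (Bounded returns).** The target reward $r_j(s,a)\ge0$ is known, and its sum from any step onward is at most $1$. It need not be linear.

### 3.2 Prior Analysis of Policy Sharing

In the protocol of Xu et al. (2024), every task keeps a buffer of episodes and fits a greedy policy to it. New episodes come from a uniform mixture of the epsilon-greedy versions of these policies. For linear MDPs, they use linear auxiliary rewards and assume that feature directions can be reached with a margin bounded away from zero (their Definition 7, Assumption 2 and Theorem 2). Without such a margin, the direct induction over steps loses a polynomial factor at each step.

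Our learner is clipped fitted Q-iteration (FQI). For a buffer $D$ of episodes indexed by $i$, let $\phi_j^i=\phi_j(s_j^i,a_j^i)$ and define
$$\Lambda_j=I+\sum_i\phi_j^i(\phi_j^i)^\top,\qquad |v|_j=(v^\top\Lambda_j^{-1}v)^{1/2},$$
$$(\widehat P_jf)(s,a)=\phi_j(s,a)^\top\Lambda_j^{-1}\sum_i\phi_j^if(s_{j+1}^i).$$
FQI sets $\widehat Q_H=\mathrm{clip}(r_H)$ and computes
$$\widehat Q_j=\mathrm{clip}\big(r_j+\widehat P_j\widehat V_{j+1}\big),\qquad \widehat V_j(s)=\max_a\widehat Q_j(s,a).\tag{1}$$
Its greedy policy breaks ties toward the smallest action index. The *epsilon-greedy version* of a policy replaces each action, independently with probability $1/H$, by a uniformly random one.

## 4. Theoretical Analysis

We first describe the tasks and the algorithms. We then bound the progress made by one task and derive the total complexity.

### 4.1 Random Goal Sets

**Definition 4.1 (Goal-set task).** A task $\omega=(h,G,R)$ pays $R$ if $s_h\in G$, and nothing otherwise. Given a budget $n$, let $J=\lceil6\log_2n\rceil$. The distribution $\mathcal T_n$ draws three parameters independently and uniformly:
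$$h\in\{2,\dots,H\},\qquad R\in\{2^{-J},\dots,2^J\},\qquad p\in\{2^{-J},\dots,2^{-1}\},$$
where $R$ and $p$ range over powers of two. It then puts each state in $G$ independently with probability $p$.

For such a task, FQI starts from $\widehat V_h=R\mathbf 1_G$ and applies (1) with zero reward at steps $j<h$. From step $h$ onward, the policy plays the first action. Equivalently, the reward is $\mathbf 1_G$ and the earlier estimates are clipped to $[0,1/R]$.

**Algorithm 1 (Shared buffer).**

1. Draw $\omega_1,\dots,\omega_n$ independently from $\mathcal T_n$, and set $D=\emptyset$.
2. For $k=1,\dots,n$: run FQI for $\omega_k$ on $D$, play one epsilon-greedy episode, and add it to $D$.
3. Return the FQI policy for the target reward on $D$.

**Algorithm 2 (Shared policies only).**

1. Draw $N=n^6$ tasks independently from $\mathcal T_n$, and let task $0$ be the target. Give each task $m$ an empty buffer $D_m$.
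2. For each of $n$ rounds:
   - Compute each task's FQI policy from its own buffer. When selecting actions, round the regression weights to multiples of $n^{-4}$.
   - Independently for each $m$, pick one of the $N+1$ policies uniformly, play one epsilon-greedy episode, and add it to $D_m$.
3. Return the FQI policy for the target reward on $D_0$.

### 4.2 Main Results

Fix $\varepsilon,\delta\in(0,1)$ and let $\iota=\log(n/\delta)$. For a large absolute constant $C_0$, set
$$\beta=C_0\sqrt{d\iota},\qquad\kappa=C_0\sqrt{AHd\iota},\qquad\Gamma=\kappa\sqrt d,\qquad\sigma=32H\beta\Gamma.$$
These constants and the following quantities appear only in the analysis.

**Definition 4.2 (Novelty).** Given a buffer, the *leverage* and *novelty* of a state are
$$\ell_j(s)=\max_a|\phi_j(s,a)|_j,\qquad u_j(s)=\min\{1,\sigma\ell_j(s)\}.$$
Let $\tau$ be the first step with $u_\tau(s_\tau)=1$, or $H+1$ if there is none. With $\pi$ ranging over Markov policies, define
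$$W=\sup_\pi\mathbb E_\pi\Big[\max_ju_j(s_j)\Big],\qquad U=\max_{j,\pi}\mathbb E_\pi\big[\mathbf 1\{\tau\ge j\}u_j(s_j)\big],\qquad\bar u=\sup_{j,s}u_j(s).$$

Dynamic programming shows that the maximum defining $U$ is attained. We have $W\le HU$, and $W$ cannot increase as the buffer grows.

Let $F(\omega,D)$ be the expectation of $\sum_j|\phi_j(s_j,a_j)|_j^2$ over one epsilon-greedy episode of the policy fitted for $\omega$ on $D$, with or without rounding. The first theorem applies to *regular* buffers. These satisfy four concentration bounds, listed in Appendix A.1, that hold with high probability.

**Theorem 4.3 (Progress from the Next Task).** *Suppose Assumption 3.1 holds and $n\ge\max\{\sigma,d\}$. Every regular buffer with at most $n$ episodes and $U\ge1/n$ satisfies*
$$\mathbb E_{\omega\sim\mathcal T_n}F(\omega,D)\ \ge\ \frac{c\,U^2}{J^2H^4\beta^2\Gamma^4}\min\Big\{\frac{U}{\bar u\,\Gamma d},\ \frac1{\beta^2\kappa^2\Gamma^2}\Big\}.\tag{2}$$

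The total progress over $n$ episodes is only $\widetilde O(dH)$, so (2) limits how long $U$ can stay large. Write
$$T(\varepsilon)=\frac{A^{5/2}d^8H^{21/2}}{\varepsilon^3}+\frac{A^4d^{10}H^{11}}{\varepsilon^2}.$$

**Theorem 4.4 (Main Result: Total Complexity).** *Under Assumptions 3.1 and 3.2, if $n\ge C\iota^9T(\varepsilon)$, then Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

*If, in addition, $\sup_\pi\mathbb E_\pi|\langle v,\phi_j(s_j,a_j)\rangle|\ge\nu$ for all $j$ and all unit vectors $v$, then $n\ge C\iota^9A^4d^{10}H^{12}/(\nu\varepsilon^2)$ also suffices.*

Coverage therefore improves the rate but is not needed for efficiency. The next theorem removes the shared buffer.

**Theorem 4.5 (Policy Sharing without Coverage).** *Under Assumptions 3.1 and 3.2, if $n\ge C\iota^{13}T(\varepsilon)$, then Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using $n(n^6+1)$ episodes. On the same event, applying (1) to each $D_m$ with the unit reward $\mathbf 1\{s_{h_m}\in G_m\}$ gives an $\varepsilon$-optimal policy for that reward.*

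Finally, call $(\theta_1,\dots,\theta_H)$ a *linear task* if its rewards are $\langle\phi_j,\theta_j\rangle$. Coordinate vectors and Gaussian vectors are natural choices of parameters.

**Theorem 4.6 (Fixed Linear Tasks Fail).** *Let $d$ be sufficiently large. Consider any deterministic or random list of $n\le e^{cd}$ linear tasks whose parameters are chosen independently of the MDP and its features. There is a two-state linear MDP with $H=d$ and $A=d-1$, and a linear target reward of optimal value $1$, on which Algorithm 1 run with this list returns a policy of value $0$ with probability at least $1/2$.*

### 4.3 Proof Sketch

**Sketch of Theorems 4.3 and 4.4.** Take a policy and a step $h$ that attain $U$. Before $\tau$, regression is accurate relative to $U$, so the fitted model also predicts that this policy reaches novel states. The model puts weight only on observed states, and random actions ensure that the buffer contains little total novelty. Some observed states must therefore receive substantial predicted weight. We call them *useful*.

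Suppose that $G$ contains a useful state and is otherwise sparse. The estimated optimal value is then large. The rest of $G$ contributes little true value, and the fitted weight of the useful state is bounded by a multiple of the leverage. The greedy policy can attain its estimated value only by visiting features of high leverage. All errors are compared with the same number $U$, so they do not multiply across steps.

**Sketch of Theorem 4.5.** A task can now influence its own buffer through the policies of other tasks. We replace its episodes by their expectations, one round at a time, uniformly over all later policies. On average over the tasks, each then makes almost as much progress as a fresh one.

**Sketch of Theorem 4.6.** We hide the correct action in a short, randomly oriented feature direction. Almost every fixed linear reward prefers another action.

Complete proofs are in Appendices A–C.

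## 5. Implementation

Both algorithms use polynomially many arithmetic operations and feature evaluations. Membership in $G$ can be sampled when a state is first queried and then stored. In Algorithm 2, a goal-set task needs $\mathbf 1_G$ only at states in its own buffer, where it is observed through the reward.

Uniform random actions enter the proofs only through the inequality $\mathbb E_a|\phi_j(s,a)|_j^2\ge\ell_j(s)^2/A$. Drawing them from a G-optimal design on the features at $s$ gives the same inequality with $d$ in place of $A$. The same replacement then applies to the sample bounds.

## 6. Discussion and Future Work

A task distribution that depends only on the horizon and the budget makes myopic exploration efficient in every linear MDP. The guarantee holds for each MDP with high probability over the tasks. We do not claim that one realization works for all MDPs at once.

Our learner differs from the formulation of Xu et al. (2024) in using a clipping level that depends on the task, once rewards are normalized to $\{0,1\}$. We do not know whether a common level suffices. Our exponents are large, and it is open whether $\varepsilon^{-2}$ is attainable without coverage. The proof also uses the linearity of regression in its targets, so nonlinear function classes will need another argument. We have not evaluated the method experimentally.

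## Appendix A. Proofs of the Main Results

### A.1 Notation and Regularity

Except in Section A.5, we assume $n\ge\max\{\sigma,d\}$, which the sample-size conditions imply. In particular, $\beta^2\ge d$, $\Gamma^2\ge AH$, $64\Gamma\le\sigma\le n$ and $H\le n$. Inside expectations, $\phi_j$ abbreviates $\phi_j(s_j,a_j)$.

For bounded $f$ and $j<H$, define
$$e_j(f)=\sum_i\phi_j^i\big[f(s_{j+1}^i)-(P_jf)(s_j^i,a_j^i)\big]-\mu_j(f).$$
This vector is linear in $f$ and satisfies $(\widehat P_j-P_j)f=\phi_j^\top\Lambda_j^{-1}e_j(f)$. Hence
$$|(\widehat P_j-P_j)f(s,a)|\le|\phi_j(s,a)|_j\,|e_j(f)|_j.\tag{3}$$

A buffer is **regular** if the following hold at every applicable step $j$.

- **(R1)** $|e_j(f)|_j\le\beta$ for all $f=\max_a\mathrm{clip}\langle\phi_{j+1}(\cdot,a),w\rangle$ with $\|w\|_2\le n^3$.
- **(R2)** $|e_j(u_{j+1})|_j\le\beta\sqrt d$.
- **(R3)** $\sum_x|e_j(\mathbf 1_x)|_j^2\le\beta^2$.
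- **(R4)** $\sum_i\ell_j(s_j^i)^2\le\kappa^2$.

### A.2 Progress from the Next Task

*Proof of Theorem 4.3.* Let $(\pi,h)$ attain $U$. If $h=1$, then $\mathbb E_\rho\ell_1\ge U/\sigma$. The random action at step $1$ gives $F\ge U^2/(\sigma^2AH)$ for every task, which implies (2). Assume from now on that $h\ge2$.

On $\{\tau>j\}$ we have $|\phi_j|_j\le u_j(s_j)/\sigma<1/\sigma$. By the maximality of $U$,
$$\mathbb E_\pi\big[\mathbf 1\{\tau>j\}|\phi_j|_j\big]\le U/\sigma\qquad\text{for every }j.\tag{4}$$

**Step 1: The buffer contains useful states.** For each state $x$ observed at step $h$, let $n_x$ be its number of occurrences, and put
$$\psi_x=\sum_{i:\,s_h^i=x}\phi_{h-1}^i,\qquad b(x)=|\psi_x|_{h-1},\qquad q(x)=\mathbb E_\pi\big[\mathbf 1\{\tau\ge h\}\,\phi_{h-1}^\top\Lambda_{h-1}^{-1}\psi_x\big].$$
Sums in this step range over observed states. Note that $\widehat P_{h-1}\mathbf 1_x=\phi_{h-1}^\top\Lambda_{h-1}^{-1}\psi_x$, and that $\{\tau\ge h\}$ is determined by $s_1,\dots,s_{h-1}$. By (3), (4) and (R2),
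$$q(x)\le b(x)U/\sigma,\qquad\sum_xq(x)u_h(x)\ge U-\beta\sqrt d\,U/\sigma\ge U/2.\tag{5}$$

Cauchy–Schwarz gives $\sum_xb(x)^2/n_x\le\sum_i|\phi_{h-1}^i|_{h-1}^2\le d$. Together with (R4), this yields
$$\sum_xn_xu_h(x)^2\le\sigma^2\kappa^2,\qquad\sum_xb(x)u_h(x)\le\sigma\Gamma.\tag{6}$$

Call $x$ *useful* if $q(x)\ge b(x)U/(4\sigma\Gamma)$ and $b(x)\ge1/n$. By (6), states violating the first condition contribute at most $U/4$ to the sum in (5). By the first inequality in (5), the remaining states have $\sum b(x)u_h(x)\ge\sigma/4$. Those with $b(x)<1/n$ contribute at most $1\le\sigma/8$ to this last sum. Therefore
$$\sum_{x\text{ useful}}b(x)u_h(x)\ge\sigma/8.\tag{7}$$

Let $\zeta=U/(8\Gamma)$, so that $\zeta\ge8/n^2$. For useful $x$, let $R(x)$ be the power of two in $(\sigma/(2b(x)),\,\sigma/b(x)]$. Since $b(x)\le n$,
$$R(x)b(x)\le\sigma,\qquad R(x)q(x)\ge\zeta,\qquad 1/n\le R(x)\le n^2.\tag{8}$$

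**Step 2: An isolated useful state forces progress.** Consider a task $(h,G,R)$ with $x$ useful, $R=R(x)$ and $G=\{x\}\sqcup G_0$. Suppose that
$$R\sup_{s,a}P_{h-1}(G_0|s,a)\le\zeta/4,\qquad R\,|e_{h-1}(\mathbf 1_{G_0})|_{h-1}\le H\beta.\tag{9}$$
All regression weights have norm at most $n^3$. For $j<h-1$, we can thus apply (R1). Since $P_j\widehat V_{j+1}\in[0,1]$, clipping does not increase the error, and
$$|\widehat Q_j-P_j\widehat V_{j+1}|\le\beta|\phi_j|_j.\tag{10}$$

We first bound the estimated value from below along $\pi$. On $\{\tau\ge h\}$, (8) gives $R\widehat P_{h-1}\mathbf 1_x\le\sigma|\phi_{h-1}|_{h-1}\le1$. Also, (3) and (9) give $R\widehat P_{h-1}\mathbf 1_{G_0}\ge-H\beta|\phi_{h-1}|_{h-1}$. On this event, therefore,
$$\widehat V_{h-1}\ge\widehat Q_{h-1}\ge R\widehat P_{h-1}\mathbf 1_x-H\beta|\phi_{h-1}|_{h-1}.$$
Put $y_j=\mathbb E_\pi[\mathbf 1\{\tau>j\}\widehat V_j(s_j)]$. Since $H\beta U/\sigma=\zeta/4$, (4) and (8) give $y_{h-1}\ge3\zeta/4$. For $j<h-1$, (4), (10) and $\widehat V_{j+1}\ge0$ give $y_j\ge y_{j+1}-\beta U/\sigma$. Hence
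$$\mathbb E_\rho\widehat V_1\ge y_1\ge\zeta/2.\tag{11}$$

We next bound it from above along the fitted policy $\hat\pi$. At every state and action, (3), (8) and (9) give
$$\widehat Q_{h-1}\le(\sigma+H\beta)|\phi_{h-1}|_{h-1}+\zeta/4.$$
Even after rounding, the action of $\hat\pi$ is within $\sqrt d\,n^{-4}\le n^{-3}$ of maximizing $\widehat Q_j$. Unrolling (10) and using $Hn^{-3}\le\zeta/8$, we obtain
$$\mathbb E_\rho\widehat V_1\le3\zeta/8+2\sigma\,\mathbb E_{\hat\pi}\sum_{j<h}|\phi_j|_j.$$
By (11), the last expectation is at least $\zeta/(16\sigma)$. An episode uses no random action with probability $(1-1/H)^H\ge1/4$. Cauchy–Schwarz now gives
$$F(\omega,D)\ge\frac{\zeta^2}{1024\,\sigma^2H}.\tag{12}$$

**Step 3: Isolation is sufficiently likely.** For each amplitude $R$ that occurs in Step 1, let $p_R$ be the largest power of two not exceeding
$$\min\Big\{\frac{\zeta}{32Rd},\ \frac{H^2}{20R^2},\ \frac12\Big\}.\tag{13}$$
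By (8), $p_R\ge n^{-6}$. So $\mathcal T_n$ selects $(h,R,p_R)$ with probability at least $1/(3HJ^2)$. Condition on this choice and write $p=p_R$.

Let $X_R$ be the set of useful states with amplitude $R$. Fix $X\subseteq X_R$ of size $\min\{|X_R|,1/p\}$. Then
$$\Pr(|G\cap X|=1)=p|X|(1-p)^{|X|-1}\ge e^{-1}\min\{1,p|X_R|\}.$$
The set $G_0=G\setminus X$ is independent of this event. We claim that it satisfies (9) with probability at least $1/2$.

By Lemma C.4,
$$\mathbb E\sup_{s,a}P_{h-1}(G_0|s,a)\le p\sum_x\|\mu_{h-1}(x)\|_2\le2dp.$$
By Markov's inequality and (13), the first condition in (9) fails with probability at most $1/4$.

For the second condition, omit the subscript $h-1$. We have $e(\mathbf 1)=-\mu(\mathbf 1)$, so $|e(\mathbf 1)|^2\le d$. By (R3) and Cauchy–Schwarz, $|e(\mathbf 1_X)|^2\le|X|\beta^2$. Splitting into variance and squared mean gives
$$\mathbb E|e(\mathbf 1_{G_0})|^2\le p\beta^2+p^2|e(\mathbf 1)-e(\mathbf 1_X)|^2\le p\beta^2+2p^2d+2p^2|X|\beta^2\le5p\beta^2.$$
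The second condition thus fails with probability at most $5pR^2/H^2\le1/4$, which proves the claim.

Summing over $R$, Step 2 applies with probability at least
$$\frac{c}{HJ^2}\min\{1,Z\},\qquad Z=\sum_{x\text{ useful}}p_{R(x)}.$$
If the third term attains the minimum in (13) for some useful state, then $Z\ge1/2$. Otherwise, split the useful states by which of the first two terms attains it. By (7), one class has $\sum b(x)u_h(x)\ge\sigma/16$. Recall that $1/R(x)\ge b(x)/\sigma$.

- If it is the first class, then $\sum b(x)\ge\sigma/(16\bar u)$, so $Z\ge c\zeta/(\bar ud)$.
- If it is the second, then (6) and Cauchy–Schwarz give $\sum b(x)^2\ge1/(256\kappa^2)$, so $Z\ge cH^2/(\sigma^2\kappa^2)$.

Multiplying this probability by (12) and substituting for $\zeta$ and $\sigma$ proves (2). ∎

### A.3 Total Complexity

*Proof of Theorem 4.4.* Let $g(\varepsilon)$ be the right side of (2) at $U=\varepsilon/(4H)$ and $\bar u=1$. Substituting the constants gives
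$$Hd\iota/g(\varepsilon)\le C\iota^9T(\varepsilon).\tag{14}$$

Let $D^k$ be the buffer after $k$ episodes. Let $Y_k=H^{-1}\sum_j|\phi_j^k|_j^2\in[0,1]$, with norms computed from $D^{k-1}$. The task $\omega_k$ is independent of the earlier tasks and episodes. Given those, $HY_k$ therefore has mean $\mathbb E_\omega F(\omega,D^{k-1})$. By Lemma C.3 and the scalar case of Lemma C.2, with probability at least $1-\delta/2$,
$$\sum_{k=1}^n\mathbb E_\omega F(\omega,D^{k-1})\le CHd\iota.\tag{15}$$
Intersect this event with that of Lemma B.1.

Suppose that $W(D^n)>\varepsilon/4$. By monotonicity, every $D^k$ then has $U\ge\varepsilon/(4H)\ge1/n$. Theorem 4.3 and (15) give $ng(\varepsilon)\le CHd\iota$. By (14), this contradicts the choice of $n$ when its constant is large enough. So $W(D^n)\le\varepsilon/4$, and Lemma B.2 proves the first claim.

For the second claim, let $v$ be a unit eigenvector for the smallest eigenvalue of $\Lambda_j$. Since $|\phi_j|_j\le u_j(s_j)$,
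$$\nu\|\Lambda_j^{-1/2}\|_{\rm op}\le\sup_\pi\mathbb E_\pi|\phi_j|_j\le W\le HU.$$
Hence $U/\bar u\ge\nu/(\sigma H)$. Using this bound inside the minimum in (2), the same argument applies with the right side of (14) replaced by $C\iota^9A^4d^{10}H^{12}/(\nu\varepsilon^2)$. ∎

### A.4 Policy Sharing

*Proof of Theorem 4.5.* Given everything before round $k$, the new episodes of all buffers have the same distribution. Let $M_{j,k}$ be their conditional mean of $\phi_j\phi_j^\top$, and set $\bar\Lambda_{j,k}=I+\sum_{t\le k}M_{j,t}$.

By Lemma C.2 and a union bound, there is $L\le C\iota$ such that, with probability at least $1-\delta/4$,
$$L^{-1}\bar\Lambda_{j,k}\preceq\Lambda_j(D_m^k)\preceq L\bar\Lambda_{j,k}\qquad\text{for all }j,k,m.\tag{16}$$
Intersect this event with that of Lemma B.3. Also apply Lemma B.1 to every buffer, with the target reward for $D_0$ and the unit goal reward for each other $D_m$. The total failure probability is at most $\delta$.

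Suppose that some final buffer has $W>\varepsilon/4$. By (16), the novelties of any two final buffers differ by a factor of at most $L$. By monotonicity, every buffer at every round then has $W>\varepsilon/(4L)$.

Put $g'=g(\varepsilon/L)$. The choice of $n$ ensures that $ng'\ge2$ and $\varepsilon/(4LH)\ge1/n$. Theorem 4.3 and Lemma B.3 give, for each $k<n$,
$$\frac1N\sum_{m=1}^NF(\omega_m,D_m^k)\ge g'-\frac1n\ge\frac{g'}2.$$
Each policy has weight $1/(N+1)\ge1/(2N)$ in the mixture. By (16), the left side is therefore at most $2L\sum_j\operatorname{tr}(\bar\Lambda_{j,k}^{-1}M_{j,k+1})$. Summing over $k$ and applying Lemma C.3 gives $ng'\le CLHd\iota$. By (14),
$$n\le CL\iota^9T(\varepsilon/L)\le C\iota^{13}T(\varepsilon),$$
which contradicts the choice of $n$ when its constant is large enough. All final buffers thus have $W\le\varepsilon/4$, and Lemma B.2 completes the proof. ∎

### A.5 Fixed Linear Tasks

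*Proof of Theorem 4.6.* **The MDP.** Let $v_1,\dots,v_A$ be a uniformly random orthonormal basis of $\mathbb R^{d-1}$. Set $c_a=1$ for $a<A$ and $c_A=4/\sqrt d$. The states are *on* and *off*, and every episode starts at *on*. At every step, let
$$\phi(s,a)=(1,c_av_a)/\sqrt2,\qquad\text{except that }\phi(\mathrm{off},A)=\phi(\mathrm{off},1),$$
$$\mu(\mathrm{on})=\sqrt2\,(0,v_A/c_A),\qquad\mu(\mathrm{off})=\sqrt2\,(1,-v_A/c_A).$$
The pair $(\mathrm{on},A)$ leads to *on*, and every other pair leads to *off*. Assumption 3.1 holds for large $d$, because $\|\mu(\mathrm{on})\pm\mu(\mathrm{off})\|_2^2\le2+d/2$. The target reward is $r_H=\langle\phi,\mu(\mathrm{on})\rangle$, with zero reward earlier. Its optimal value is $1$.

**Three events.** The following hold together with probability $1-o(1)$ as $d\to\infty$.

1. For every task and step, the last $d-1$ coordinates $\theta$ of its parameter satisfy $\max_{a<A}\langle\theta,v_a\rangle\ge\|\theta\|_2/(2\sqrt d)$ and $|\langle\theta,v_A\rangle|\le\|\theta\|_2/16$.
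2. At each step, whenever the random action draws have produced $A$ a total of $m\ge\sqrt d/400$ times, they have produced every other action at least $m/4$ times.
3. The first episode does not draw $A$ as a random action at step $1$.

For event 1 with $\theta\ne0$, the coordinates of $\theta/\|\theta\|_2$ in the random basis are distributed as $z/\|z\|_2$ for a standard Gaussian $z$. Each of $\|z\|_2\le2\sqrt d$, $\max_{a<A}z_a\ge1$ and $|z_A|\le\|z\|_2/16$ fails with probability $e^{-\Omega(d)}$. A union bound over the $nH$ parameters applies when $c$ is small. For event 2, the draws at one step that lie in $\{a,A\}$ are fair coin flips. Failure for a given action, step and $m$ has probability $e^{-\Omega(m)}$, and we sum over all three. Event 3 fails with probability $1/(AH)$.

**Action $A$ is never greedy.** On these events, we use induction over episodes, and backward induction over steps within each FQI run. Suppose that $\widehat V_{j+1}$ equals the same number $y\ge0$ at both states, with $y=0$ when $j=H$.

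Let $n_a$ count the observations of feature $(1,c_av_a)/\sqrt2$ at step $j$. Write the ridge prediction for this feature as $\alpha+z_a$. The ridge objective is
$$\sum_an_a(\alpha+z_a-y)^2+2\alpha^2+2\sum_az_a^2/c_a^2.$$
Its minimizer has $\Delta:=y-\alpha\ge0$ and $z_a=\Delta\,\chi(n_ac_a^2)$, where $\chi(t)=t/(t+2)$. Up to a common constant, the unclipped value of action $a$ at *on* is therefore
$$S_a=\Delta\,\chi(n_ac_a^2)+c_a\langle\theta,v_a\rangle/\sqrt2.$$

Put $t=\|\theta\|_2/\sqrt2$. By event 1, the second term is at most $t/(4\sqrt d)$ for action $A$, and at least $t/(2\sqrt d)$ for some $a^*<A$. By induction, $n_A$ is at most the number $m$ of random draws of $A$ at this step.

- If the buffer is empty or $m\ge\sqrt d/400$, then $n_{a^*}\ge n_Ac_A^2$ by event 2, so $S_{a^*}\ge S_A$.
- Otherwise $S_A\le\Delta/(50\sqrt d)+t/(4\sqrt d)$. If $t\ge\Delta/10$, then again $S_{a^*}\ge S_A$. If $t<\Delta/10$, event 3 supplies an action $a<A$ with $n_a\ge1$, and $S_a\ge\Delta/3-t\ge S_A$.

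Clipping is monotone and ties favor smaller indices, so $A$ is not greedy. The other actions have the same features at both states. Hence $\widehat V_j(\mathrm{on})=\widehat V_j(\mathrm{off})$, which completes the induction.

**Conclusion.** An episode can reach $s_H=\mathrm{on}$ only by drawing $A$ at random $H-1$ times in a row. The probability that this ever happens is at most $n(AH)^{-(H-1)}=o(1)$. If it does not, all regression targets for the target reward vanish. The returned policy then plays action $1$ at step $1$ and has value $0$. Averaging over the basis yields a fixed MDP with the claimed failure probability. ∎

## Appendix B. Key Lemmas

**Lemma B.1 (Regularity).** *Build a buffer from $n$ epsilon-greedy episodes of adaptively chosen policies. Let $r$ be a reward determined before the first episode. With probability at least $1-\delta/n^8$, every prefix of the buffer is regular and also satisfies*

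- **(R5)** *$|e_j(f)|_j\le\beta$ for all $j<H$ and all $f=\max_a\mathrm{clip}\big(r_{j+1}(\cdot,a)+\langle\phi_{j+1}(\cdot,a),w\rangle\big)$ with $\|w\|_2\le n$.*

*Proof.* Write $e_j(f)=m_j(f)-\mu_j(f)$, where $m_j(f)$ is the martingale sum. For $|f|\le1$, we have $|\mu_j(f)|_j\le\sqrt d$, and Lemma C.1 applies to $m_j(f)$ when $f$ is fixed. Any polynomial factor of $n$ in the failure probability can be absorbed into $C_0$.

*(R1), (R2) and (R5).* The classes in (R1) and (R5) are $1$-Lipschitz in $w$. They have $1/n$-nets in the supremum norm of log-cardinality $O(d\log n)$. The function $u_{j+1}$ belongs to the class $\min\{1,\max_a\|B\phi_{j+1}(\cdot,a)\|_2\}$ with $\|B\|_{\rm op}\le n$, which has such a net of log-cardinality $O(d^2\log n)$. Passing to a net point changes $m_j(f)$ by at most $2$ in Euclidean norm. Lemma C.1 and a union bound give all three statements.

*(R3).* Fix $j$. Let $\xi$ assign independent uniform signs to the states, independently of the interaction. Let $K(\xi)$ be the maximum of $(|m_j(\xi)|_j^2-d\log(1+n))_+$ over all prefixes. For each fixed $\xi$, Lemma C.1 gives $\Pr(K(\xi)>2t)\le e^{-t}$, so $\mathbb Ee^{K(\xi)/4}\le2$. By Jensen's inequality and Fubini's theorem,
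$$\mathbb E\exp\big(\mathbb E_\xi K(\xi)/4\big)\le2.$$
Thus $\mathbb E_\xi K(\xi)\le C\iota$ with the required probability. For every prefix,
$$\sum_x|e_j(\mathbf 1_x)|_j^2=\mathbb E_\xi|e_j(\xi)|_j^2\le2d\log(1+n)+2\mathbb E_\xi K(\xi)+2d\le\beta^2.$$

*(R4).* Given the past and $s_j^i$, each action has probability at least $1/(AH)$. With norms computed before episode $i$, the conditional mean of $|\phi_j^i|_j^2$ is therefore at least $\ell_j(s_j^i)^2/(AH)$. By Lemmas C.2 and C.3, these conditional means sum to at most $Cd\iota$. Leverage only decreases when episodes are added, so (R4) holds for every prefix. ∎

**Lemma B.2 (Planning).** *If $r$ satisfies Assumption 3.2 and a buffer of at most $n$ episodes satisfies (R5), then the FQI policy for $r$ is $4W$-optimal.*

*Proof.* The regression weights have norm at most $n$, so $|(\widehat P_j-P_j)\widehat V_{j+1}|\le\beta\ell_j$. Consider either $E_j=(V_j^*-\widehat V_j)_+$ along an optimal policy, or $E_j=(\widehat V_j-V_j^{\hat\pi})_+$ along the greedy policy $\hat\pi$, with $E_{H+1}=0$. Clipping is monotone, is $1$-Lipschitz and fixes true action values. In both cases,
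$$E_j(s_j)\le\min\{1,\ \beta\ell_j(s_j)+(P_jE_{j+1})(s_j,a_j)\}.$$
Unrolling until $\tau$ gives
$$\mathbb E_\rho E_1\le\mathbb E\Big[\sum_{j<\tau}\beta\ell_j(s_j)+\mathbf 1\{\tau\le H\}\Big]\le(H\beta/\sigma+1)W\le2W.$$
Adding the two bounds proves the lemma. ∎

**Lemma B.3 (Decoupling Tasks from Their Buffers).** *In Algorithm 2, suppose that $n\ge CdH^3\iota$. With probability at least $1-\delta/4$, for all $0\le k<n$,*
$$\Big|\frac1N\sum_{m=1}^N\big[F(\omega_m,D_m^k)-\mathbb E_\omega F(\omega,D_m^k)\big]\Big|\le\frac1n.$$

*Proof.* Every regression weight has norm at most $2^Jn\le2n^7$. All rounded policies therefore lie in a fixed finite set $\Pi$ with $\log|\Pi|\le CdH\log n$.

Fix $k$, and put $F^\circ(\omega,D)=F(\omega,D)-\mathbb E_{\omega'}F(\omega',D)\in[-H,H]$. For $0\le t\le k$ and fixed $\pi_{t+1},\dots,\pi_k\in\Pi$, define
$$B_t(\pi_{t+1},\dots,\pi_k)=\frac1N\sum_{m=1}^N\mathbb E'\,F^\circ\big(\omega_m,\ D_m^t\cup(z_{t+1},\dots,z_k)\big).$$
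Here $\mathbb E'$ averages only over independent episodes $z_i$ of the epsilon-greedy versions of the $\pi_i$. The quantity in the lemma is $|B_k|$.

The variable $B_0(\pi_1,\dots,\pi_k)$ is an average of $N$ independent terms of mean zero. For $t\ge1$, condition on all tasks and on everything before round $t$. Let $\nu_t$ be that round's mixture over $\Pi$. Then $B_t(\pi_{t+1},\dots,\pi_k)$ is an average of $N$ independent terms, and its conditional mean is
$$\mathbb E_{\pi\sim\nu_t}B_{t-1}(\pi,\pi_{t+1},\dots,\pi_k).$$

By Hoeffding's inequality, each of these averages deviates from its mean by more than $n^{-2}$ with probability at most $2\exp(-n^2/(2H^2))$. There are at most $n^2|\Pi|^n$ choices of $k$, $t$ and the policies. By the assumption on $n$, no such deviation occurs with probability at least $1-\delta/4$. Induction on $t$ then gives $\sup|B_t|\le(t+1)n^{-2}$, and hence $|B_k|\le1/n$. ∎

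## Appendix C. Supporting Lemmas

**Lemma C.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|_2\le1$. Let $\eta_i$ be conditionally centered and $1$-sub-Gaussian, and set $\Lambda_k=I+\sum_{i\le k}\phi_i\phi_i^\top$. With probability at least $1-e^{-t}$, for all $k\le n$,*
$$\Big\|\sum_{i\le k}\phi_i\eta_i\Big\|_{\Lambda_k^{-1}}^2\le d\log(1+n)+2t.$$

**Lemma C.2 (Adapted Matrix Sums).** *Let $0\preceq X_i\preceq I$ be adapted $d\times d$ matrices with conditional means $M_i$. With probability at least $1-2de^{-t}$, for all $k$,*
$$\sum_{i\le k}X_i\preceq2\sum_{i\le k}M_i+tI,\qquad\sum_{i\le k}M_i\preceq2\sum_{i\le k}X_i+2tI.$$

*Proof.* Conditionally on the past, $\log\mathbb Ee^{X_i}\preceq(e-1)M_i$ and $\log\mathbb Ee^{-X_i}\preceq-(1-1/e)M_i$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{B+Y}\le\operatorname{tr}\exp(B+\log\mathbb Ee^Y)$ for symmetric $Y$ and fixed symmetric $B$ (see Tropp, 2011). So $\operatorname{tr}\exp\sum_i(X_i-2M_i)$ and $\operatorname{tr}\exp\sum_i(M_i/2-X_i)$ are nonnegative supermartingales starting at $d$. Apply Ville's inequality to each. ∎

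**Lemma C.3 (Elliptical Potential).** *If $M_i\succeq0$, $\operatorname{tr}M_i\le1$ and $\Lambda_k=I+\sum_{i\le k}M_i$, then $\sum_{k\le n}\operatorname{tr}(\Lambda_{k-1}^{-1}M_k)\le2d\log(1+n)$.*

*Proof.* The $k$-th summand $y$ lies in $[0,1]$ and satisfies $y\le2\log(1+y)\le2\log(\det\Lambda_k/\det\Lambda_{k-1})$. The sum telescopes. ∎

**Lemma C.4 (Total Mass).** *Under Assumption 3.1, $\sum_x\|\mu_j(x)\|_2\le2d$.*

*Proof.* Average the inequality $\sum_x|\langle v,\mu_j(x)\rangle|\le\sqrt d\,\|v\|_2$ over a standard Gaussian vector $v$. This gives $\sqrt{2/\pi}\sum_x\|\mu_j(x)\|_2\le d$. ∎
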